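\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\underline{R}}
\newcommand{\am}{\operatorname{am}}
\newcommand{\rk}{\operatorname{rk}}
\title{Amortized Border Rank from Same-Left Packings:\\
A Bound by Partial Derivatives and Its Exact Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many scalar multiplications a same-left packing, in the sense
of Pass~\cite{pass}, must spend per product as the number of products
grows. Fix a complex matrix $M(x)$ of forms of degree $D$ in $k$
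variables, and let $\delta$ be the dimension of the span of its columns
and all their partial derivatives. We construct a packing that applies
$M(x)$ to $w$ vectors, modulo a formal parameter $\eps$, using
$\bigl(\frac{k}{k+D}\,\delta+o(1)\bigr)w$ multiplications by $D$th powers
of linear forms. This determines the amortized border rank exactly in
several generic cases. For a generic $k\times n\times n$ tensor, with $k$
odd and $n$ divisible by $(k+1)/2$, it is $2kn/(k+1)$. For a generic form
of degree $2m$ it is $\binom{k+m-1}{m}$, for all $k$ and $m$.

As a consequence, no linear rank method proves a lower bound above
$\binom{k+m-1}{m}$ on the border Waring rank of any form of degree $2m$.
Sylvester's catalecticant reaches this value, so the barrier is exact.
It is nontrivial already for ternary forms of degree ten, where the
cactus barrier excludes nothing.
\end{abstract}

\section{Introduction}

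Products that share an input can be cheaper together than apart. The
classical example is a matrix applied to many vectors, studied for large
matrices by Lotti and Romani~\cite{lotti} and for $2\times2$ matrices by
Landsberg and Ryder~\cite{ryder}, among others. Shared inputs also drive
OpenAI's proof of $\omega\le9/4$~\cite{openai}; see Li~\cite{li}.
Pass~\cite{pass} made that proof constructive by introducing
\emph{same-left packings}. These reduce one list of products to another,
all with a common left input, by linear operations on the right inputs
and the outputs.

Pass packs polynomial products into longer polynomial products, and pays
for the latter by evaluation and interpolation. We ask where the process
ends if arbitrary same-left packings are allowed:
\begin{quote}
\emph{When many copies of a product are packed all the way down to scalar
multiplications, what is the least possible cost per copy?}
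\end{quote}
A same-left packing never operates on the left input, so the product need
not be linear in it. We therefore consider any map $(x,b)\mapsto M(x)b$,
where $M$ is a complex matrix of forms of degree $D\ge1$ in
$x=(x_1,\ldots,x_k)$. A \emph{scalar source} multiplies one number by
$\ell(x)^D$ for a linear form $\ell$. Linear operations are free, and
outputs are required modulo a formal parameter $\eps$. We call the
limiting cost per copy the \emph{amortized border rank} $\am(M)$.
For $D=1$ we are amortizing the border rank of a bilinear map. For a
$1\times1$ matrix we are amortizing the border Waring rank of a form.

Let $\delta(M)$ be the dimension of the space spanned by the columns of
$M$ and their partial derivatives of all orders. It is classical that
partial derivatives give lower bounds~\cite{ik,nw}. We show that they
also give a packing.

\begin{theorem}\label{thm:main}
Let $M$ be a complex matrix of forms of degree $D\ge1$ in $k$ variables.
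For every integer $T\ge0$, there is an explicit same-left packing modulo
$\eps$ of $(k+D)\binom{T+k}{k}$ copies of $M$ using
$k\,\delta(M)\binom{T+D+k}{k}$ scalar sources. Moreover,
\[
 \frac{1}{D+1}\,\delta(M)\ \le\ \am(M)\ \le\ \frac{k}{k+D}\,\delta(M).
\]
\end{theorem}

The factor $k/(k+D)$ is what makes the upper bound exact. Write
$H_e=\binom{k+e-1}{e}$ for the number of monomials of degree $e$.
\emph{Generic} means outside a proper Zariski-closed subset.

\begin{theorem}\label{thm:exact}
Let $M$ be a generic complex $p\times q$ matrix of forms of degree $D$ in
$k$ variables.
\begin{enumerate}
\item[(i)] If $D=2m$ and $p=q=n$, then $\am(M)=nH_m$.
This holds for all $k,m,n\ge1$.
\item[(ii)] If $D=1$ and $(p,q)=(tP,tQ)$ for positive integers $t,P,Q$
with $P+Q=k+1$, then
\[
 \am(M)=tk=\frac{k}{k+1}\,(p+q).
\]
\item[(iii)] If $D=2m+1$, $k$ is odd, and $p=q=n$ is sufficiently large
in terms of $k$ and $m$, then
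\[
 \am(M)=\frac{2(k+m)}{k+2m+1}\,nH_m.
\]
\end{enumerate}
In each case the stated value is an upper bound for every $M$ of that
format.
\end{theorem}

In (ii), the value $tk$ is the cost of $t$ Hankel matrices of size
$P\times Q$, each a transposed polynomial product. A generic bilinear map
thus costs the same as polynomial products of the same total format.
A single copy of it needs at least $kpq/(k+p+q)$ multiplications, by
counting parameters. Likewise, a single generic form of degree $2m$ needs
at least $H_{2m}/k$ powers. For fixed $m$ this has order $k^{2m-1}$,
whereas the amortized cost has order $k^m$.

Approaching these rates takes very large batches, and we make no claim
about the number of additions. We also do not determine the generic value
in every format; see Remark~\ref{rem:open}.

\paragraph{The limit of rank methods.}
A \emph{linear rank method} is a nonzero linear map $\Phi$ from forms of
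degree $D$ to matrices. With $r_\Phi=\max_\ell\rk\Phi(\ell^D)$, it proves
that a form $f$ has border Waring rank at least $\rk\Phi(f)/r_\Phi$.
Catalecticants and the Young flattenings of Landsberg and
Ottaviani~\cite{lo13} are examples. Such bounds survive amortization
(compare~\cite{cjz}), so a packing limits all of them at once.

\begin{corollary}\label{cor:barrier}
For every complex form $f$ of degree $D\ge1$ in $k$ variables and every
linear rank method $\Phi$,
\[
 \frac{\rk\Phi(f)}{r_\Phi}\le\frac{k}{k+D}\,\delta(f).
\]
For $D=2m$, the maximum of the left side over all $f$ and $\Phi$ is
exactly $H_m$. For $D=2m+1$, it is at most $2H_m(k+m)/(k+2m+1)$.
\end{corollary}

General barriers for rank methods were proved by Efremenko, Garg,
Oliveira, and Wigderson~\cite{egow} and refined in~\cite{gmow}.
Ga\l\k{a}zka~\cite{galazka} and Buczy\'nski~\cite{buczynski} showed that
these methods cannot exceed the cactus rank. With the bound of Bernardi
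and Ranestad~\cite{br}, this gives the barriers $H_m+H_{m-1}$ in degree
$2m$ and $2H_m$ in degree $2m+1$, the best general ones we know for forms.
Corollary~\ref{cor:barrier} improves both, by a factor tending to two when
$k$ is fixed and $m$ grows.

The closest recent work is by Lovitz~\cite{lovitz}. He shows that linear
rank methods cannot exceed $2n-1$ on $n\times n\times n$ tensors, and that
the central Koszul flattening is extremal for odd $n$. Earlier, Derksen
and Makam~\cite{dm18} exhibited the ratio $2k/(k+1)$ of (ii), for odd $k$,
between the noncommutative and commutative ranks of a Koszul matrix.
Those results concern the strength of lower-bound methods. Our lower
bounds use the same flattenings; our contribution is the packing that
meets them.

\subsection{Our techniques}

We explain the construction for $D=1$, where $M(x)=\sum_lx_lM_l$ has size
$p\times q$ and $\delta(M)\le p+q$.

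\paragraph{Commuting products.}
If the matrices $M_l$ are diagonal, then $M$ is a list of scalar sources.
If they only commute, a Taylor shift in auxiliary variables achieves the
same cost after amortization: one scalar source per row. This is a packing
version of the passage to a generic point in barrier
proofs~\cite{egow,gmow,buczynski}. It remains to pack $M$ using small
commuting products.

\paragraph{A curve through the slices.}
Choose polynomials $L_1,\ldots,L_k$ of degree $k-1$ with $L_l(0)=1$ and
$L_l(i)=0$ for $i\in\{1,\ldots,k\}\setminus\{l\}$. The matrix polynomial
\[
 A(z)=\sum_{l=1}^kL_l(z)\,x_lM_l
\]
equals $M(x)$ at $z=0$. At $z=i$ it equals $\lambda_ix_iM_i$, where
$\lambda_i=L_i(i)$. Let $B(z)$ have $k+1$ vector coefficients. Examining
the full product $AB$ close to $z=0$ yields $k+1$ independent products by
$M(x)$, modulo $\eps$. Pass uses this step to remove the same-left
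requirement~\cite[Lemma~3.4]{pass}.

The product $AB$ has $2k$ coefficients, so its values and first
derivatives at $z=1,\ldots,k$ determine it. To obtain them at $z=i$,
compute
\[
 \begin{pmatrix}\lambda_ix_iI_q&0\\ A'(i)&\lambda_ix_iI_p\end{pmatrix}
 \begin{pmatrix}B(i)\\ M_iB'(i)\end{pmatrix}
 =\begin{pmatrix}\lambda_ix_iB(i)\\ (AB)'(i)\end{pmatrix}
\]
and multiply the upper block by the constant matrix $M_i$. The coefficient
matrices of $x_1,\ldots,x_k$ on the left commute and have size $p+q$.
So $k$ commuting products of size $p+q$ provide $k+1$ copies of $M$.

\paragraph{Higher degree.}
In degree $D$ we use the same curve and take $D+1$ Taylor coefficients at
each of the $k$ points. The block matrix is replaced by differential
operators acting on the span of the partial derivatives. This is the
apolarity construction behind the cactus bound of~\cite{br}. The point is
that one such product supplies all $D+1$ coefficients. Altogether we learn
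$k(D+1)$ coefficients. The degree of $A$ uses up $D(k-1)$ of them, leaving
$k+D$ copies of $M$.

\section{Same-left packing}\label{sec:packing}

We work over $\C$ and fix $k,D\ge1$. For a multi-index $\gamma$ we use the
usual notation $|\gamma|$, $\gamma!$, $t^\gamma$, and $\partial^\gamma$.
We write $[z^j]W$ for a coefficient of a polynomial $W$, and
$x\cdot t=\sum_lx_lt_l$.

\subsection{Products and packings}

\begin{definition}[Product]
A \emph{product} is a $p\times q$ matrix $M(x)$ of forms of degree $D$ in
$x=(x_1,\ldots,x_k)$. On left input $x$ and right input $b\in\C^q$, it
returns $M(x)b$. A list of products with a common left input is their
block-diagonal sum, written $\oplus$. A \emph{scalar source} is a
$1\times1$ product $\ell(x)^D$ with $\ell$ linear.
\end{definition}

The selected matrix-polynomial products of~\cite{pass} are products with
$D=1$, where $x$ lists the coefficients of the left polynomial. The next
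definition puts the same-left packings of~\cite[Definition~2.2]{pass} in
matrix form and allows complex coefficients.

\begin{definition}[Same-left packing]
A \emph{same-left packing modulo $\eps$} of $M$ using $S$ consists of an
encoder $E$ and a decoder $G$, both matrices over $\C[\eps,\eps^{-1}]$,
such that
\begin{equation}\label{eq:packing}
 G\,S(x)\,E=M(x)+\eps R(x,\eps)
\end{equation}
with $R$ polynomial in $x$ and $\eps$. We then write
$M\trianglelefteq S$. The packing is \emph{exact} if $E,G$ are constant
and $R=0$.
\end{definition}

\begin{definition}[Amortized border rank]
The \emph{border rank} $\br(M)$ is the least $r$ for
which~\eqref{eq:packing} holds with
$S=\ell_1^D\oplus\cdots\oplus\ell_r^D$, where the linear forms may also
have coefficients in $\C[\eps,\eps^{-1}]$. Put
\[
 \am(M)=\lim_{w\to\infty}\frac{\br(M^{\oplus w})}{w}.
\]
\end{definition}

\paragraph{Useful properties.}
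The following two lemmas are standard and are proved in
Appendix~\ref{app:standard}.

\begin{lemma}[Composition]\label{lem:composition}
The relation $\trianglelefteq$ is transitive. If $M\trianglelefteq S$ and
$M'\trianglelefteq S'$, then $M\oplus M'\trianglelefteq S\oplus S'$.
The limit defining $\am(M)$ exists.
\end{lemma}

For a linear rank method $\Phi$, let $\Phi(M)$ be the block matrix
obtained by applying $\Phi$ to each entry of $M$.

\begin{lemma}[Rank bound]\label{lem:rank}
Every product $M$ satisfies $\rk\Phi(M)\le r_\Phi\cdot\am(M)$.
\end{lemma}

\subsection{Partial derivatives}

Take new variables $y=(y_1,\ldots,y_k)$ and put
$\partial_l=\partial/\partial y_l$. The \emph{derivative space} of a
$p\times q$ product $M$ is
\[
 \mathcal F_M=\operatorname{span}\{\partial^\gamma M(y)\,b:
   \gamma\in\mathbb Z_{\ge0}^k,\ b\in\C^q\}\subseteq\C[y]^p.
\]
It has dimension $\delta(M)$ and is preserved by the commuting operators
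$\partial_1,\ldots,\partial_k$. Let $h_e(M)$ be the dimension of the part
spanned by $|\gamma|=e$. This part is homogeneous of degree $D-e$, so
\begin{equation}\label{eq:hilbert}
 \delta(M)=\sum_{e=0}^Dh_e(M),\qquad h_e(M)\le\min\{qH_e,\ pH_{D-e}\}.
\end{equation}
The $e$th \emph{catalecticant} is the linear rank method
\[
 \Phi_e(f)=\bigl(\partial^{\alpha+\beta}f\bigr)_{|\alpha|=D-e,\ |\beta|=e}.
\]
It sends $(x\cdot\theta)^D$ to $D!\,(\theta^\alpha\theta^\beta)$, so
$r_{\Phi_e}=1$. Up to scaling its rows, $\Phi_e(M)$ lists in its columns
the coefficients of the order-$e$ derivatives of the columns of $M$.
Its rank is therefore $h_e(M)$, and Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:cat}
 \am(M)\ge h_e(M)\qquad(0\le e\le D).
\end{equation}

\section{Constructing the packing}\label{sec:construction}

We first pack commuting products using scalar sources. We then obtain a
truncated polynomial product from one commuting product, and finally
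combine $k$ truncated products.

\subsection{Commuting products}

A \emph{commuting product of size $n$} is a product $\Lambda(x)^D$, where
$\Lambda(x)=\sum_lx_lN_l$ and $N_1,\ldots,N_k$ are pairwise commuting
$n\times n$ matrices. Put $w_T=\binom{T+k}{k}$, the number of monomials of
degree at most $T$ in $k$ variables.

\begin{lemma}[Taylor shift]\label{lem:commuting}
For every $T\ge0$, there is a same-left packing modulo $\eps$ of $w_T$
copies of a commuting product of size $n$ using $n\,w_{T+D}$ scalar
sources.
\end{lemma}
\begin{proof}
Let $t=(t_1,\ldots,t_k)$. Define a linear map $\tau$ on $\C[t]^n$ by
\[
 \tau(t^\gamma b)=\prod_{l=1}^k(t_lI-N_l)^{\gamma_l}\,b
 \qquad(b\in\C^n).
\]
It leaves the part of highest degree unchanged, so it is invertible and
preserves degrees. Because the $N_l$ commute, we have
$\tau(N_lB)=N_l\tau(B)$ and $\tau(t_lB)=(t_lI-N_l)\tau(B)$. Adding these
gives $\tau((t_lI+N_l)B)=t_l\tau(B)$. Extend $\tau$ linearly over
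polynomials in $x$ and $\eps^{\pm1}$. Multiplying the last identity by
$x_l$, summing over $l$, and iterating $D$ times gives
\begin{equation}\label{eq:shift}
 \bigl((x\cdot t)I+\Lambda(x)\bigr)^DB
 =\tau^{-1}\bigl((x\cdot t)^D\,\tau(B)\bigr).
\end{equation}
Fix a set $\Theta\subset\mathbb Q^k$ of $w_{T+D}$ points such that a
polynomial of degree at most $T+D$ is determined by its values on
$\Theta$.

\paragraph{Encoding procedure.}
Index the right inputs as $b_\gamma\in\C^n$ for $|\gamma|\le T$, and set
\[
 B(t)=\sum_{|\gamma|\le T}\eps^{-|\gamma|}\,t^\gamma b_\gamma.
\]
For each $\theta\in\Theta$, multiply each of the $n$ coordinates of
$\tau(B)(\theta)$ by $(x\cdot\theta)^D$. This uses $n\,w_{T+D}$ scalar
sources.

\paragraph{Decoding procedure.}
Interpolate $(x\cdot t)^D\tau(B)$, which has degree at most $T+D$ in $t$,
and apply $\tau^{-1}$. Call the result $W(t)$. By~\eqref{eq:shift},
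\[
 W(\eps t)=\bigl(\eps(x\cdot t)I+\Lambda(x)\bigr)^D
           \sum_{|\gamma|\le T}t^\gamma b_\gamma.
\]
Output the coefficient of $t^\gamma$ for each $|\gamma|\le T$. It is
polynomial in $\eps$, with constant term $\Lambda(x)^Db_\gamma$.
Both procedures are linear and independent of $x$.
\end{proof}

\subsection{Truncated products near a coordinate axis}

For $u=(u_1,\ldots,u_k)\in\C[z]^k$, put
\[
 A_u(z)=M\bigl(u_1(z)x_1,\ldots,u_k(z)x_k\bigr).
\]
The \emph{truncated product} $J_u$ takes $B\in\C[z]^q$ of degree at most
$D$ and returns $A_uB$ modulo $z^{D+1}$. Its matrix consists of forms of
degree $D$ in $x$, so it is a product.

\begin{lemma}[Truncated packing]\label{lem:truncated}
Suppose there is an index $i$ such that $u_l(0)=0$ for all $l\ne i$.
Then $J_u$ has an exact same-left packing using one commuting product of
size $\delta(M)$.
\end{lemma}
\begin{proof}
Write $u_l(z)=z\,v_l(z)$ for $l\ne i$. On $\mathcal F_M$, define the
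commuting operators
\[
 N_i=u_i(\partial_i),\qquad N_l=v_l(\partial_i)\,\partial_l\quad(l\ne i),
\]
and let $\Lambda(x)=\sum_lx_lN_l$. The operator $\partial_i$ will play the
role of $z$.

\paragraph{Encoding procedure.}
Given $B=\sum_{j=0}^Db_jz^j$, form
$\sum_j\partial_i^{\,j}M(y)b_j\in\mathcal F_M$ and apply the source
$\Lambda(x)^D$ to it.

\paragraph{Decoding procedure.}
Apply the linear map $G\colon\mathcal F_M\to(\C[z]/z^{D+1})^p$ given by
\[
 G(g)=\frac1{D!}\sum_{s=0}^D\bigl(\partial_i^{\,D-s}g\bigr)(0)\,z^s.
\]
Since $\partial_i^{\,D+1}$ vanishes on $\mathcal F_M$, comparing
coefficients gives
\begin{equation}\label{eq:intertwine}
 G(\partial_ig)\equiv z\,G(g)\pmod{z^{D+1}}.
\end{equation}

\paragraph{Correctness.}
Let $\gamma$ range over the multi-indices with $\gamma_i=0$ and
$|\gamma|\le D$, and write
$M(y)=\sum_\gamma M_\gamma\,y_i^{D-|\gamma|}y^\gamma$ with constant
matrices $M_\gamma$. Only derivatives of $M$ of order $D$ can be nonzero
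at the origin. Hence only $s=|\gamma|$ contributes to
\begin{equation}\label{eq:decode}
 G\bigl(\partial^\gamma M(y)b\bigr)
 =\frac{(D-|\gamma|)!\,\gamma!}{D!}\,z^{|\gamma|}M_\gamma b.
\end{equation}
By the multinomial theorem,
\[
 \Lambda(x)^D=\sum_\gamma\frac{D!}{(D-|\gamma|)!\,\gamma!}\,
 \bigl(x_iu_i(\partial_i)\bigr)^{D-|\gamma|}
 \Bigl(\prod_{l\ne i}\bigl(x_lv_l(\partial_i)\bigr)^{\gamma_l}\Bigr)
 \partial^\gamma.
\]
Use~\eqref{eq:intertwine} to replace each $\partial_i$ by $z$, and then
use~\eqref{eq:decode}. The factorials cancel, and modulo $z^{D+1}$ we get
\[
 \begin{aligned}
 G\bigl(\Lambda(x)^D\,\partial_i^{\,j}M(y)b_j\bigr)
 &\equiv z^j\sum_\gamma\bigl(x_iu_i(z)\bigr)^{D-|\gamma|}
   \prod_{l\ne i}\bigl(x_l\,z\,v_l(z)\bigr)^{\gamma_l}\,M_\gamma b_j\\
 &=z^jA_u(z)\,b_j.
 \end{aligned}
\]
Summing over $j$ gives $A_uB$ modulo $z^{D+1}$.
\end{proof}

\subsection{The $(k+D)$-for-$k$ gadget}

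\begin{theorem}[The gadget]\label{thm:gadget}
For every product $M$, there is a same-left packing modulo $\eps$ of
$k+D$ copies of $M$ using $k$ commuting products of size $\delta(M)$.
\end{theorem}
\begin{proof}
Put
\[
 L_l(z)=\prod_{\substack{1\le i\le k\\ i\ne l}}\Bigl(1-\frac zi\Bigr),
 \qquad
 A(z)=M\bigl(L_1(z)x_1,\ldots,L_k(z)x_k\bigr).
\]
Then $A(0)=M(x)$ and $\deg_zA\le D(k-1)$.

\paragraph{Encoding procedure.}
Given right inputs $b_0,\ldots,b_{k+D-1}\in\C^q$, set
\[
 B(z)=\sum_{j=0}^{k+D-1}\eps^{-j}b_jz^j.
\]
For $1\le i\le k$, the polynomials $u_l(z)=L_l(i+z)$ vanish at $z=0$
whenever $l\ne i$, and $A_u(z)=A(i+z)$. Apply Lemma~\ref{lem:truncated}
to the remainder of $B(i+z)$ modulo $z^{D+1}$. After shifting the variable
back, one commuting product of size $\delta(M)$ gives $AB$ modulo
$(z-i)^{D+1}$, exactly.

\paragraph{Decoding procedure.}
The $k$ moduli are pairwise coprime and have total degree $k(D+1)$, while
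\[
 \deg_z(AB)\le D(k-1)+(k+D-1)=k(D+1)-1.
\]
The Chinese remainder theorem therefore recovers $AB$ by a constant linear
map. For $0\le j<k+D$, output
\[
 \eps^j[z^j](AB)=\sum_{s=0}^j\eps^{s}\,\bigl([z^s]A\bigr)\,b_{j-s}.
\]
This is polynomial in $\eps$, with constant term $A(0)b_j=M(x)b_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Repeat Theorem~\ref{thm:gadget} $w_T$ times. This packs $(k+D)w_T$ copies
of $M$ using $w_T$ copies of each of $k$ commuting products. Apply
Lemma~\ref{lem:commuting} to each of the $k$ groups and compose by
Lemma~\ref{lem:composition}. The result uses $k\,\delta(M)\,w_{T+D}$
scalar sources. Since
\[
 \frac{w_{T+D}}{w_T}=\prod_{j=1}^k\Bigl(1+\frac{D}{T+j}\Bigr)
 \longrightarrow1\qquad(T\to\infty),
\]
the upper bound on $\am(M)$ follows. For the lower bound,
average~\eqref{eq:cat} over $e=0,\ldots,D$.
\end{proof}

If $M$ has rational coefficients, a rational basis of $\mathcal F_M$ makes
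all the encoders, decoders, and scalar sources rational, as
in~\cite{pass}.

\section{Exact values}\label{sec:exact}

We first express the upper bound in terms of the format alone. It is a
weighted average of the two side lengths of any catalecticant.

\begin{lemma}[Format bound]\label{lem:format}
For every $p\times q$ product $M$ and every $0\le e\le D$,
\[
 \am(M)\le\frac{(k+e)\,qH_e+(D-e)\,pH_{D-e}}{k+D}.
\]
\end{lemma}
\begin{proof}
For every $j\ge0$,
\begin{equation}\label{eq:binomial}
 k\sum_{s=0}^jH_s=k\binom{k+j}{k}=(k+j)H_j=(j+1)H_{j+1}.
\end{equation}
In~\eqref{eq:hilbert}, bound $h_s$ by $qH_s$ for $s\le e$ and by
$pH_{D-s}$ for $s>e$. Then
\[
 k\,\delta(M)\le qk\sum_{s=0}^eH_s+pk\sum_{s=0}^{D-e-1}H_s
 =(k+e)\,qH_e+(D-e)\,pH_{D-e}.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

For example, the balanced product $T^d_{a,b}$ of~\cite{pass} has
$p=q=(bs)^d$, where $s=a+b-1$. Its amortized border rank is thus less than
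$2(bs)^d$, while its evaluation cost, or effort, is $s^{2d}$.

For fixed $\Phi$, the rank of $\Phi(M)$ takes its largest value at a
generic $M$. To prove a generic lower bound by Lemma~\ref{lem:rank}, it
therefore suffices to find one $M$ for which $\Phi(M)$ has large rank.

\subsection{Even degree}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Lemma~\ref{lem:format} with $e=m$ gives $\am(M)\le nH_m$ for every $M$.
The monomials of degree $m$ are linearly independent functions, so there
are $H_m$ points $\theta_j$ whose vectors
$v_j=(\theta_j^\alpha)_{|\alpha|=m}$ form a basis. For
$f=\sum_j(x\cdot\theta_j)^{2m}$, the matrix
$\Phi_m(f)=(2m)!\sum_jv_jv_j^{\mathsf T}$ is invertible. Hence
$\Phi_m(fI_n)$ has rank $nH_m$, and $r_{\Phi_m}=1$.
\end{proof}

\subsection{Odd degree}

Let $V$ be the $k$-dimensional space of linear forms. For the bilinear
case we use a Koszul flattening of a Hankel matrix, following
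Landsberg and Ottaviani~\cite{lo15}; see also~\cite[Proposition~4.6]{dm18}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Lemma~\ref{lem:format} with $e=0$ gives $\am(M)\le k(p+q)/(k+1)=tk$.
For the lower bound, let $\Phi(\ell)\colon\bigwedge^{P-1}V\to\bigwedge^PV$
send $\eta$ to $\ell\wedge\eta$. Then $r_\Phi=\binom{k-1}{P-1}$.
Number the variables $x_0,\ldots,x_{k-1}$ and take
$M_0=(x_{a+b})_{0\le a<P,\,0\le b<Q}$. The map $\Phi(M_0)$ sends
$(\eta_b)_b$ to $\bigl(\sum_bx_{a+b}\wedge\eta_b\bigr)_a$.

We claim that this map is injective. Identify $x_j$ with $z^j$, so that
elements of $\bigwedge^sV$ become alternating polynomials in
$z_1,\ldots,z_s$. Output $a$ becomes
\[
 \sum_{l=1}^P(-1)^{l-1}z_l^a\,g_l,\qquad
 g_l=\sum_{b=0}^{Q-1}z_l^b\,
      \eta_b(z_1,\ldots,z_{l-1},z_{l+1},\ldots,z_P).
\]
The Vandermonde matrix $(z_l^a)$ is invertible over
$\C(z_1,\ldots,z_P)$. If all outputs vanish, then $g_1=0$, and comparing
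powers of $z_1$ gives $\eta_b=0$ for every $b$.

Thus $\rk\Phi(M_0)=Q\binom{k}{P-1}=k\,r_\Phi$. The product
$M_0^{\oplus t}$ has the required format, and its flattening has rank
$tk\,r_\Phi$.
\end{proof}

For higher odd degrees we use a Young flattening from~\cite{lo13} and the
following known result. It combines the description of noncommutative rank
by Fortin and Reutenauer~\cite{fr} with the bound of Derksen and
Makam~\cite{dm17}; see~\cite[Lemma~1.8 and Corollary~3.2]{dm18}.

\begin{lemma}[\cite{fr,dm17}]\label{lem:blowup}
Let $\mathcal X$ be a linear space of complex $\nu\times\nu$ matrices.
For a subspace $U\subseteq\C^\nu$, put
$\mathcal XU=\sum_{X\in\mathcal X}XU$. If $\dim\mathcal XU\ge\dim U$ for
all $U$, then for every $n\ge\nu$ there is an invertible $n\times n$ block
matrix with all blocks in $\mathcal X$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(iii)]
Lemma~\ref{lem:format} with $e=m$, together with~\eqref{eq:binomial},
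gives the upper bound. Write $k=2P-1$ and define
\[
 \begin{aligned}
 \Phi(\ell^D)\colon(S^mV)^*\otimes{\textstyle\bigwedge^{P-1}}V
   &\longrightarrow S^mV\otimes{\textstyle\bigwedge^{P}}V,\\
 \phi\otimes\eta&\longmapsto\phi(\ell^m)\;\ell^m\otimes(\ell\wedge\eta).
 \end{aligned}
\]
The right side is homogeneous of degree $D$ in $\ell$, so $\Phi$ extends
uniquely to a linear map on forms of degree $D$. It is
$\mathrm{SL}(V)$-equivariant, and $r_\Phi=\binom{k-1}{P-1}$.

Let $W$ be the sum of the images of all the maps $\Phi(f)$. It is spanned
by the orbit of the highest weight vector
$x_1^m\otimes(x_1\wedge\cdots\wedge x_P)$. Hence it is the irreducible
representation for the partition $(m+1,1^{P-1})$. By the hook-content
formula~\cite[Lectures~6 and~15]{fh}, its dimension is
\[
 \nu=\frac{(k+m)!}{(m+P)\,m!\,(P-1)!\,(k-P)!}
    =r_\Phi\cdot\frac{(k+m)H_m}{m+P}.
\]
Identify $\bigwedge^kV$ with $\C$. The target of $\Phi(\ell^D)$ is then
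dual to its domain, and $\Phi(\ell^D)$ is the bilinear form
\[
 (\phi\otimes\eta,\ \phi'\otimes\eta')\longmapsto
 \phi(\ell^m)\,\phi'(\ell^m)\;\ell\wedge\eta\wedge\eta'.
\]
These forms are all symmetric if $P$ is odd and all skew-symmetric if $P$
is even. Their common kernel is therefore the annihilator of $W$. So the
maps $\Phi(f)$ induce a space $\mathcal X$ of maps $W^*\to W$, with
$\mathcal XW^*=W$.

For $U\subseteq W^*$, put $\sigma(U)=\dim U-\dim\mathcal XU$. We have
$\mathcal X(U+U')=\mathcal XU+\mathcal XU'$ and
$\mathcal X(U\cap U')\subseteq\mathcal XU\cap\mathcal XU'$, so
\[
 \sigma(U+U')+\sigma(U\cap U')\ge\sigma(U)+\sigma(U').
\]
The sum of two maximizers of $\sigma$ is thus a maximizer, and there is a
unique largest one. By equivariance it is $\mathrm{SL}(V)$-invariant, so
it is $0$ or $W^*$. Both have $\sigma=0$, and Lemma~\ref{lem:blowup}
applies. For every $n\ge\nu$ it gives an $n\times n$ product $M$ with
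$\rk\Phi(M)=n\nu$. Since $2(m+P)=k+2m+1$, the ratio $n\nu/r_\Phi$ is the
claimed value.
\end{proof}

\subsection{Rank methods}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Lemma~\ref{lem:rank} gives $\rk\Phi(f)/r_\Phi\le\am(f)$. Apply
Theorem~\ref{thm:main} for the first bound, and Lemma~\ref{lem:format}
with $p=q=1$ and $e=m$ for the other two. In degree $2m$, the
catalecticant $\Phi_m$ reaches $H_m$ by the proof of
Theorem~\ref{thm:exact}(i).
\end{proof}

Ternary forms show that this barrier differs from the cactus barrier.
Every finite subscheme of the plane is smoothable~\cite{fogarty}, so the
cactus barrier leaves room for a rank method that proves the generic
border rank. By counting parameters, that rank is at least
$\frac13\binom{2m+2}{2}$ in degree $2m$. This exceeds
$H_m=\binom{m+2}{2}$ for every $m\ge5$. In degree ten, a generic form
needs at least $22$ powers, and no linear rank method proves more
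than $21$.

The corollary also applies to individual forms. The $3\times3$ determinant
has $k=9$, $D=3$, and $\delta=20$. Its amortized border rank, and with it
every bound from a linear rank method on cubic forms, is at most $15$.
Its border Waring rank is at least $17$~\cite{chl}.

\begin{remark}[Other formats]\label{rem:open}
The upper bound is not always attained. For multiplication by a
$2\times2$ matrix it gives $16/5$, while $22/7$ is already
known~\cite{ryder}. Part (iii) needs some lower bound on $n$, since a
single linear form costs one multiplication.

Square formats with $D$ odd and $k$ even are not settled here. For $D=1$
and $n$ divisible by $k/2$, set one variable to zero and use the
flattening of (ii). This shows that a generic $n\times n$ product
satisfies
\[
 \frac{2(k-1)}{k}\,n\ \le\ \am(M)\ \le\ \frac{2k}{k+1}\,n.
\]
For $k=2$ the lower bound is the true value, because a generic square
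pencil is diagonalizable. We do not know the value for larger even $k$.
Nor do we know whether $\am(M)=\sup_\Phi\rk\Phi(M)/r_\Phi$ for every $M$,
as it does in all cases of Theorem~\ref{thm:exact}.
\end{remark}

\paragraph{AI Use Statement.}
This paper was written by Claude, an AI system. Its proofs have not been
checked by a proof assistant.

\appendix
\section{Standard results}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:composition}]
Suppose $GSE=M+\eps R$ and $G'S'E'=S+\eps R'$. Choose $h$ larger than the
sum of the pole orders of $G$ and $E$ at $\eps=0$, and replace $\eps$ by
$\eps^h$ in the second identity. Then
\[
 G\,G'(\eps^h)\,S'\,E'(\eps^h)\,E=M+\eps R+\eps^h\,G\,R'(x,\eps^h)\,E.
\]
The last term is a polynomial divisible by $\eps$, which proves
transitivity. For sums, use block-diagonal encoders and decoders.
The same construction shows that $\br(M^{\oplus w})$ is subadditive in
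$w$, so the limit exists by Fekete's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $r=\br(M^{\oplus w})$. Then
$M^{\oplus w}+\eps R=\sum_{j=1}^r\ell_j^D\,C_j$, where each $C_j$ is a
column of the decoder times a row of the encoder. Applying $\Phi$ gives
\[
 \Phi(M)^{\oplus w}+\eps\,\Phi(R)=\sum_{j=1}^rC_j\otimes\Phi(\ell_j^D).
\]
The minors of $\Phi(\ell^D)$ of order $r_\Phi+1$ vanish as polynomials in
the coefficients of $\ell$. Each summand therefore has rank at most
$r_\Phi$ over $\C(\eps)$. The left side is polynomial in $\eps$, and
setting $\eps=0$ cannot increase its rank. Thus
$w\rk\Phi(M)\le r\,r_\Phi$. Divide by $w$ and let $w\to\infty$.
\end{proof}

\end{document}
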